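\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\one}{\mathbf{1}}

\title{Sleeping Blocking Bandits\\ and Online Matching with Reusable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study blocking bandits in which an adversary also decides which arms are awake in each time slot. With known mean rewards, this is vertex-weighted online bipartite matching with reusable resources of unit capacity. The best competitive ratios known to us for that problem are $0.589$ when all delays are equal and $1/2$ when they differ, against an upper bound of $1-1/e\approx0.632$. We settle the first case: a variant of Ranking, in which the exposed part of each rank is forgotten after one delay, is $(1-1/e)$-competitive and hence optimal. In the second case we go past $1/2$ with a polynomial-time $0.52$-competitive algorithm, which also handles random delays with nondecreasing hazard rates. For deterministic delays and unknown means, upper confidence bound versions of the two algorithms keep these ratios up to an additive $\tilde{\mathcal O}(K\sqrt T)$, for $K$ arms and $T$ time slots.
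\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{blocking bandits} problem of Basu, Sen, Sanghavi and Shakkottai~\cite{basu2019}, an arm that has been played must rest before it is played again. They showed that always playing the best unblocked arm earns, asymptotically, a $1-1/e$ fraction of the optimal reward. Their model lets every arm serve every time slot. This is rarely so in the applications that motivate it. A compute job runs only on some machines, a recommendation suits only some requests, and the next job or request is not known in advance.

We therefore let an adversary choose a set of \emph{awake} arms for each time slot, and call the problem \emph{sleeping blocking bandits}. Arm $i$ has mean reward $\mu_i$, and two plays of it must be at least $D_i$ slots apart. The player sees the awake sets one at a time and competes with the best schedule in hindsight. When the delays exceed the horizon, this is the online matching problem of Karp, Vazirani and Vazirani~\cite{kvv}, where the Ranking algorithm attains the optimal ratio $1-1/e$. Whether that ratio survives when arms come back was left open by Delong, Farhadi, Niazadeh, Sivan and Udwani~\cite{delong}, even for equal delays.

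{\bf Illustrative Example:} Take two arms, each with mean $1$ and delay $2$. On the awake sets $\{1,2\},\{1\}$, a greedy player who starts with arm $1$ earns $1$, while the optimum is $2$. Every deterministic rule fails in the same way, so the player must randomize. Now take the awake sets $\{1,2\},\{2\},\{2\}$. If arm $1$ is absent, arm $2$ serves slots $1$ and $3$. If arm $1$ is present and serves slot $1$, then arm $2$ serves slot $2$ and is blocked in slot $3$. Thus \emph{adding an arm can cause a later slot to go unserved}. The classical analysis of Ranking rests on the fact that this never happens when arms are used once.

\subsection{Main Contributions}

\noindent 1. {\bf Optimal Ratio for Equal Delays:} We introduce \emph{Sliding Ranking} and prove that it is $(1-1/e)$-competitive for all means, horizons and awake sets (Theorem~\ref{thm:equal}). No algorithm has a larger ratio (Proposition~\ref{prop:hard}). The ranks change over time in such a way that \emph{every} window of $D$ consecutive slots, conditioned on what came before it, is governed by one fresh random number per arm.

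\medskip\noindent 2. {\bf Beyond $1/2$ for Arbitrary Delays:} For arm-dependent delays we give a polynomial-time $0.52$-competitive algorithm (Theorem~\ref{thm:general}). Its analysis uses no monotonicity. It has two ingredients.

(i) We weight each unblocked arm by the inverse of its realized probability of having stayed unplayed. The product of the weights of two arms has mean at most $1$, whatever their delays are.

(ii) We simulate many copies of the resulting rounding rule. Each copy favours the arms that the earlier copies served poorly, and the player follows a random copy.

\medskip\noindent 3. {\bf Random Delays:} The ratio $0.52$ extends to arm-dependent delay distributions with nondecreasing hazard rates, which include all log-concave distributions (Corollary~\ref{cor:random}).

\medskip\noindent 4. {\bf Regret Upper Bounds:} With unknown means, the $(1-1/e)$-regret is $\mathcal O(\sqrt{KT\log T}+K)$ for equal delays. The $0.52$-regret is $\mathcal O(\sqrt{KT\log T}+K\sqrt T)$ for arbitrary deterministic delays (Theorem~\ref{thm:regret}).

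\subsection{Connections to Existing Frameworks}

\noindent 1. {\bf Blocking Bandits:} The offline problem is NP-hard even when all arms are always awake. This follows from the reduction in~\cite{basu2019} and the hardness of dense pinwheel scheduling~\cite{km}. The model has been extended to matroid constraints~\cite{pc} and to random delays~\cite{atsidakou}. Contextual blocking bandits~\cite{contextual} allow context-dependent means and obtain the ratio $D_{\max}/(2D_{\max}-1)$, but the contexts are i.i.d. Here the means are fixed and the awake sets are arbitrary.

\medskip\noindent 2. {\bf Sleeping Bandits:} In sleeping bandits~\cite{sleeping} the awake sets are adversarial, but a play has no effect on later slots. This is the case $D_i=1$, where only learning is difficult.

\medskip\noindent 3. {\bf Online Matching:} Ranking~\cite{kvv} was extended to vertex weights by Aggarwal, Goel, Karande and Mehta~\cite{agkm}. We use their bid function. Inside a single window we use the randomized primal-dual argument of Devanur, Jain and Kleinberg~\cite{djk}. Favouring arms that have lost before is the idea behind online correlated selection, and our rounding rule is closest to that of Gao et al.~\cite{gao}. Their weights are deterministic and their arms are used once. Ours depend on the sample path, which is what allows arms to return.

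\medskip\noindent 4. {\bf Reusable Resources:} Gong et al.~\cite{gong} proved that greedy is $1/2$-competitive for arbitrary delay distributions. Goyal, Iyengar and Udwani~\cite{giu} approach $1-1/e$ as the number of identical copies of every resource tends to infinity. The closest work to ours is~\cite{delong}, which treats single copies with a common delay $D$ and obtains $0.589$ by redrawing all ranks every $D$ slots. Our window accounting (Lemma~\ref{lem:account}) follows these papers. We know of no earlier ratio above $1/2$ for single copies with unequal deterministic delays.

\section{Problem Definition}\label{sec:def}

There are $K\ge2$ arms and $T\ge2$ time slots. Plays of arm $i$ give i.i.d.\ rewards in $[0,1]$ with mean $\mu_i$. Before the game, an adversary fixes sets $N_1,\dots,N_T\subseteq[K]$ of awake arms. The set $N_t$ is revealed at the start of slot $t$.

\textbf{Blocking:} Arm $i$ has an integer delay $D_i\ge1$. Its \emph{window} at slot $t$ is
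\[
W_i(t)=\{\ell_i(t),\dots,t\},\qquad \ell_i(t)=\max\{1,\,t-D_i+1\}.
\]
The arm is \emph{blocked} at $t$ if it was played in a slot of $W_i(t)\setminus\{t\}$. Let $A_t$ be the set of unblocked arms in $N_t$. The player plays one arm $I_t\in A_t$ or stays idle.

Section~\ref{sec:known} uses only that $\ell_i(t)\le t$, that $\ell_i$ is nondecreasing, and that $\ell_i(t)$ is known at slot $t$. Its algorithms therefore also cover requests with arbitrary real arrival times. We speak of \emph{equal delays} when all the $\ell_i$ are the same function $\ell$, and then we write $W(t)$. Since $\ell_i$ is nondecreasing, an arm $i$ played in $W_i(t)$ stays blocked for the rest of $W_i(t)$.

\textbf{Optimization:} A \emph{schedule} is a set $O$ of pairs $(i,t)$ with $i\in N_t$ that uses each slot at most once and never plays a blocked arm. The benchmark is
\[
\text{MAXREWARD:}\qquad \OPT=\max_O\sum_{(i,t)\in O}\mu_i .
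\]
Let $\ALG=\sum_t\mu_{I_t}$, where idle slots contribute $0$. An online algorithm is \emph{$\alpha$-competitive} if $\E[\ALG]\ge\alpha\,\OPT$ on every instance. Running times count operations on real numbers.

\textbf{$\alpha$-Regret:} When the means are unknown we follow~\cite{basu2019} and bound $R_T^\alpha=\alpha\,\OPT-\E[\ALG]$.

\section{Scheduling with Known Rewards}\label{sec:known}

In this section the means are known, and arms of mean $0$ are discarded.

\subsection{Hardness of Online MAXREWARD}

The upper bound of~\cite{kvv} persists over long horizons. We include the standard argument.

\begin{proposition}\label{prop:hard}
Let all means be $1$, let all delays equal $D\ge K$, and let $T$ be a multiple of $K+D$. For every online algorithm there are awake sets with $\OPT=KT/(K+D)$ and $\E[\ALG]\le(1-1/e+1/K)\OPT$.
\end{proposition}

\begin{proof}
Divide time into rounds of $K+D$ slots, each with its own uniformly random permutation $\sigma$. In slot $s\le K$ of a round the awake set is $\{\sigma(s),\dots,\sigma(K)\}$, and in the other slots it is empty. The optimum is $K$ per round. For $j\ge s$, the arm $\sigma(j)$ is uniform on the awake set given what the player has seen. So it is played in slot $s$ with probability at most $1/(K-s+1)$. It is also played at most once in the round. The expected reward of a round is thus at most
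\[
\sum_{j=1}^K\min\Big\{1,\ln\frac K{K-j}\Big\}\le1+K\int_0^1\min\{1,-\ln z\}\,dz=1+(1-1/e)K .
\]
Some choice of the permutations gives at most the average.
\end{proof}

Both of our algorithms are analysed by splitting the mean reward of slot $t$ as $\mu_{I_t}=c_t+p_t$, with a \emph{credit} $c_t\ge0$ and a \emph{price} $p_t\ge0$. Both are $0$ in an idle slot. Put $c_{i,t}=c_t\one\{I_t=i\}$ and
\[
Z_{i,t}=p_t+\sum_{s\in W_i(t)}c_{i,s}.
\]

\begin{lemma}\label{lem:account}
For every schedule $O$ and every sample path, $\ALG\ge\sum_{(i,t)\in O}Z_{i,t}$.
\end{lemma}

\begin{proof}
Each slot occurs in $O$ at most once, so no price is counted twice. If $(i,t'),(i,t)\in O$ and $t'<t$, then $t'<\ell_i(t)$. Hence $W_i(t')$ and $W_i(t)$ are disjoint, and no credit is counted twice.
\end{proof}

An algorithm is therefore $\alpha$-competitive if $\E[Z_{i,t}]\ge\alpha\mu_i$ whenever $i\in N_t$. For greedy, splitting each reward in half gives $\alpha=1/2$.

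\subsection{$\mathbf{(1-1/e)}$-Approximation for Equal Delays}

An arm $i$ of \emph{rank} $y\ge0$ makes the \emph{bid}
\[
b_i(y)=\mu_i\big(1-g(y)\big),\qquad g(y)=\exp(-e^{-y}).
\]
The bid decreases continuously and strictly from $(1-1/e)\mu_i$ towards $0$. Playing the highest bidder with fixed i.i.d.\ $\mathrm{Exp}(1)$ ranks is the algorithm of~\cite{agkm}.

When an arm loses, the winning bid exposes a lower bound on its rank. We store each rank as an exposed part $L_i$ plus a hidden part $\xi_i$, and we record the amount $h_{i,t}$ exposed in slot $t$. That amount is removed from the rank when slot $t$ leaves the window.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State \textbf{Initialize:} independent $\xi_i\sim\mathrm{Exp}(1)$, and $h_{i,s}=0$ for all $i,s$
\ForAll{$t=1$ to $T$ with $A_t\ne\emptyset$}
 \State $L_i\gets\sum_{s=\ell(t)}^{t-1}h_{i,s}$ for all $i\in A_t$
 \State Play $I_t=\arg\max_{i\in A_t}b_i(L_i+\xi_i)$, and let $p_t$ be the winning bid
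 \ForAll{$j\in A_t\setminus\{I_t\}$}
  \State $h_{j,t}\gets\min\{h\ge0:\ b_j(L_j+h)\le p_t\}$
  \State $\xi_j\gets\xi_j-h_{j,t}$
 \EndFor
 \State Draw a new independent $\xi_{I_t}\sim\mathrm{Exp}(1)$
\EndFor
\end{algorithmic}
\caption{Sliding Ranking}\label{alg:sliding}
\end{algorithm}

Slot $t$ leaves the window exactly when the arm played in slot $t$ returns. So the algorithm needs neither the delay nor the horizon in advance.

\begin{theorem}\label{thm:equal}
For equal delays, Sliding Ranking is $(1-1/e)$-competitive.
\end{theorem}

\noindent\textbf{Proof Sketch:} The full proof is in Appendix~\ref{app:equal}. Fix $t$ and condition on the winners and prices before $W(t)$. By memorylessness, the hidden parts $E_j$ at the start of the window are i.i.d.\ exponential. Exposure inside the window only moves mass from $\xi_j$ to $L_j$. So the rank of an unplayed arm $j$ is $E_j$ plus a known nonnegative offset, and the offset is zero at slot $t$. No arm played in the window returns within it, which restores monotonicity. The classical argument then applies to the window, and the offsets can only increase the credits.

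\subsection{Beyond $\mathbf{1/2}$ for Arbitrary Delays}

With unequal delays, an arm with a short delay may return many times inside the window of another arm, and we need a different algorithm. Put
\[
w=\tfrac78,\qquad v(u)=w\tanh(u/w),\qquad \Gamma=v(1)-\tfrac{w^2}4=0.52204\ldots
\]
The function $v$ is concave on $[0,1]$, with $v(0)=0$ and $0<v'\le1$.

\textbf{The rounding rule.} The rule receives, in each slot with $N_t\neq\emptyset$, a probability vector $a_t$ with support $N_t$. Let $\pi_{i,s}$ be the probability with which it played $i$ in slot $s$, given the slots before $s$. In slot $t$ it computes
\[
u_{i,t}=\prod_{s=\ell_i(t)}^{t-1}(1-\pi_{i,s}),\qquad
M_{i,t}=\begin{cases}1/u_{i,t}&\text{if $i$ is unblocked,}\\0&\text{otherwise.}\end{cases}
\]
An unblocked arm was played in none of these slots, so it has $u_{i,t}>0$. If $A_t=\emptyset$, the rule idles. Otherwise it plays arm $i$ with probability
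\[
\pi_{i,t}=\frac{a_{i,t}M_{i,t}}{\sum_ka_{k,t}M_{k,t}}.
\]
Write $u'_{i,t}=u_{i,t}(1-\pi_{i,t})$. When arm $i$ is played, the credit and the price are
\begin{equation}\label{eq:split}
c_t=\mu_i\,\frac{v(u_{i,t})-v(u'_{i,t})}{u_{i,t}-u'_{i,t}}\in[0,\mu_i],\qquad p_t=\mu_i-c_t .
\end{equation}

\begin{proposition}\label{prop:round}
If the vectors $a_t$ are fixed independently of the coins of the rule, then for every $t$,
\[
\sum_{i\in N_t}a_{i,t}\big(\E[Z_{i,t}]-\Gamma\mu_i\big)\ge0 .
\]
\end{proposition}

This is the inequality we need, but only on average over $a_t$. Algorithm~\ref{alg:relay} obtains it for every arm by running exponential weights across simulated copies. Each copy has its own coins and its own blocked arms, and a superscript $r$ refers to copy $r$. Let $\mu_t^*=\max_{i\in N_t}\mu_i$, with $\mu_t^*=0$ if $N_t=\emptyset$.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State \textbf{Initialize:} $n$ copies of the rounding rule, and a uniformly random $r^*\in[n]$
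\ForAll{$t=1$ to $T$ with $N_t\ne\emptyset$}
 \State $\eta\gets\sqrt{8\ln K/n}\,/\,(3\mu_t^*)$
 \ForAll{$r=1$ to $n$}
  \State Set $a^r_{i,t}\propto\exp\big(-\eta\sum_{r'<r}(Z^{r'}_{i,t}-\Gamma\mu_i)\big)$ for $i\in N_t$
  \State Simulate slot $t$ of copy $r$ with the vector $a^r_t$
 \EndFor
 \State Take the action of copy $r^*$
\EndFor
\end{algorithmic}
\caption{Relay Rounding}\label{alg:relay}
\end{algorithm}

\begin{theorem}\label{thm:general}
For arbitrary delays, Relay Rounding satisfies
\[
\E[\ALG]\ge\Gamma\cdot\OPT-3\sqrt{\frac{\ln K}{2n}}\;\sum_{t=1}^T\mu_t^* .
\]
With $n=\lceil5(500T)^2\ln K\rceil$ it is $0.52$-competitive and runs in time polynomial in $K$ and $T$.
\end{theorem}

\noindent\textbf{Proof Sketch:} Appendix~\ref{app:general} proves the proposition and the theorem. The credits of arm $i$ telescope over its window, leaving a deficit proportional to $M_{i,t}v(u'_{i,t})$. The price that $i$ pays in slot $t$ covers this deficit up to an error, which is linear in the products $M_{i,t}M_{k,t}$ for $k\ne i$. Each product has mean at most $1$, and the total error is $w^2/4$. The proposition applies to each copy, because its vectors depend only on the coins of earlier copies.

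\subsection{Random Delays}

Suppose now that each play of arm $i$ draws an independent delay $\Delta$ from a known distribution, and that the player learns $\Delta$ only when the arm returns. The \emph{hazard rate} is $\lambda_i(d)=\mathbb P(\Delta=d\mid\Delta\ge d)$, taken to be $1$ when $\mathbb P(\Delta\ge d)=0$. As in~\cite{gong}, the benchmark is the best expected reward of a policy that knows all awake sets in advance but also learns the delays only as arms return.

\begin{corollary}\label{cor:random}
If every $\lambda_i$ is nondecreasing, there is a polynomial-time $0.52$-competitive algorithm.
\end{corollary}

\begin{proof}
Take i.i.d.\ uniform variables $U_{i,\tau}\in[0,1]$, and let a play of $i$ in slot $s$ return in slot
\[
\rho_i(s)=\min\{\tau>s:\ U_{i,\tau}\le\lambda_i(\tau-s)\}.
\]
For any policy that does not see future values of $U$, this produces independent delays with the correct laws. Since $\lambda_i$ is nondecreasing, so is $\rho_i$. Hence a play in slot $s<t$ blocks slot $t$ exactly when $s\ge\ell_i(t):=\min\{s':\rho_i(s')>t\}$. This function is nondecreasing, is at most $t$, and is determined by the $U_{i,\tau}$ with $\tau\le t$.

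Conditioned on $U$, we thus have an instance as in Section~\ref{sec:def}. Call its optimum $\OPT(U)$. The benchmark is at most $\E[\OPT(U)]$. By Theorem~\ref{thm:general}, a player who sees $U_{i,\tau}$ at the start of slot $\tau$ earns at least $0.52\,\E[\OPT(U)]$.

The real player can generate these variables. Suppose arm $i$ was played $d$ slots ago and had not returned before the present slot. The player draws $U_{i,\tau}$ uniformly from $[0,\lambda_i(d)]$ if the arm returns now, and from $(\lambda_i(d),1]$ if it does not. For all other arms the draw is uniform on $[0,1]$. By induction on $\tau$, the joint law of the variables, plays and returns is the one above.
\end{proof}

\section{Scheduling with Unknown Rewards}

\subsection{UCB Algorithms}

We return to deterministic delays and use upper confidence bounds in the manner of~\cite{ucb}. If arm $i$ has been played $n_i$ times with empirical mean $\hat\mu_i$, let
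\[
\bar\mu_i=\min\big\{1,\ \hat\mu_i+\sqrt{2\ln T/n_i}\big\},
\]
with $\bar\mu_i=1$ when $n_i=0$. \emph{UCB Sliding Ranking} is Algorithm~\ref{alg:sliding} with the current $\bar\mu_i$ in place of $\mu_i$.

\emph{UCB Relay Rounding} divides time into batches of $\lceil\sqrt T\rceil$ slots. In each batch it starts Algorithm~\ref{alg:relay} afresh with $n=\lceil T\ln K\rceil$ copies, using the values of $\bar\mu_i$ from the start of the batch. If the proposed arm is still blocked by a play from an earlier batch, the player idles and the simulation continues unchanged.

\subsection{Analysis of the UCB Algorithms}

\begin{theorem}\label{thm:regret}
For equal delays, UCB Sliding Ranking has $R_T^{1-1/e}\le6\sqrt{KT\ln T}+2K$. For arbitrary known delays, UCB Relay Rounding has $R_T^{\Gamma}\le6\sqrt{KT\ln T}+8K\sqrt T$.
\end{theorem}

\noindent\textbf{Proof Sketch:} Learning makes the weights depend on the player's own coins, which the earlier analyses must tolerate. In Sliding Ranking, a weight changes only when its arm is played, and the arm is then blocked for the rest of the window. In Relay Rounding, the batches separate the weights from the coins in use. The details are in Appendix~\ref{app:regret}.

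\medskip
By Proposition~\ref{prop:hard}, for any $\alpha>1-1/e$ and large enough $K$, every algorithm has $\alpha$-regret linear in $T$ on some instances with equal delays.

\section{Conclusion}

For equal delays, the optimal competitive ratio of sleeping blocking bandits, and thus of vertex-weighted online matching with reusable resources, is exactly $1-1/e$. For arm-dependent delays it is strictly above $1/2$. Both guarantees hold with sublinear regret when the means must be learned. We have not determined the optimal ratio for arm-dependent delays, which lies between $0.52$ and $1-1/e$. Our methods also do not improve on $1/2$ for general delay distributions, where the hazard rate may decrease.

\appendix

\section{Proof of the $(1-1/e)$-Approximation, Theorem~\ref{thm:equal}}\label{app:equal}

The price $p_t$ is the winning bid. So a play of arm $i$ at rank $y$ has credit $\mu_ig(y)$, which is increasing in $y$. Let $\mathcal H_t$ be the history $(I_s,p_s)_{s<t}$. It determines all $h_{j,s}$ with $s<t$, the set $A_t$, and the exposed parts $L_j$ in slot $t$. Write $\xi_j(t)$ for the hidden part at the start of slot $t$.

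\begin{lemma}\label{lem:memoryless}
Given $\mathcal H_t$, the variables $\xi_1(t),\dots,\xi_K(t)$ are independent $\mathrm{Exp}(1)$. In particular, ties between bids have probability zero.
\end{lemma}

\begin{proof}
This is true for $t=1$, and an idle slot changes nothing. Assume the claim for a slot $t$ with $A_t\neq\emptyset$, and condition on $\mathcal H_t$. Fix $i\in A_t$ and condition further on $\xi_i(t)$, or equivalently on the bid $p$ of arm $i$. For $j\in A_t\setminus\{i\}$, the number $h_j=\min\{h\ge0:b_j(L_j+h)\le p\}$ is now a finite constant. Up to a null set,
\[
\{I_t=i\}=\bigcap_{j\in A_t\setminus\{i\}}\{\xi_j(t)>h_j\}.
\]
Conditioned on this product event, the differences $\xi_j(t)-h_j$ are independent $\mathrm{Exp}(1)$, and the variables of arms outside $A_t$ are unaffected. The variable of arm $i$ is redrawn. We have conditioned on exactly $\mathcal H_t$, $I_t$ and $p_t$, so the claim holds for $t+1$.
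\end{proof}

\begin{lemma}\label{lem:window}
For every $t$ and $i\in N_t$, we have $\E[Z_{i,t}\mid\mathcal H_{\ell(t)}]\ge(1-1/e)\mu_i$.
\end{lemma}

\begin{proof}
Let $t_0=\ell(t)$, condition on $\mathcal H_{t_0}$, and put $E_j=\xi_j(t_0)$. These variables are independent $\mathrm{Exp}(1)$ by Lemma~\ref{lem:memoryless}.

\textbf{The process inside the window.} For $s\in W(t)$, let $B_s$ be the set of arms in $N_s$ that are not blocked at $s$ by a play before $t_0$. Let
\[
o_j(s)=\sum_{s'=\ell(s)}^{t_0-1}h_{j,s'}\ \ge0 .
\]
Both $B_s$ and $o_j(s)$ are fixed by the conditioning. At the last slot, $B_t=N_t$ and $o_j(t)=0$.

Suppose arm $j$ has not been played in slots $t_0,\dots,s-1$, and put $H=\sum_{s'=t_0}^{s-1}h_{j,s'}$. In slot $s$ its hidden part is $E_j-H$. Its exposed part is $o_j(s)+H$, because $\ell(s)\le t_0$. So its rank is $o_j(s)+E_j$. An arm played in the window stays blocked through slot $t$. The plays in $W(t)$ are therefore given by the following rule:
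\begin{quote}
$(*)$ In slot $s$, among the arms of $B_s$ not yet played in the window, play the one that maximizes $b_j(o_j(s)+E_j)$.
\end{quote}
The bids in $(*)$ do not depend on what happens inside the window.

\textbf{Lower bound on the price.} Fix $E_j$ for all $j\ne i$, and run $(*)$ with arm $i$ deleted. Let $p'$ be the winning bid in slot $t$ of this run, or $0$ if that slot is idle. The number $p'$ does not depend on $E_i$.

Let $R_s$ and $R'_s$ be the sets of arms not played in the window before slot $s$, in the true run and in the run without $i$. We claim that $R_s\supseteq R'_s$. This holds at $t_0$. Assume it at $s$, and suppose the true run plays an arm $j\in R'_s$. Then $j$ is the highest bidder of $B_s\cap R_s$, hence also of $B_s\cap R'_s$, and the other run plays it too. In every other case the true run removes no element of $R'_s$. This proves the claim, and at slot $t$ it gives $p_t\ge p'$.

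\textbf{Lower bound on the credit.} If the true run never plays $i$ in the window, the two runs make the same plays. Arm $i$ then bids $b_i(E_i)$ in slot $t$ and loses, so $b_i(E_i)\le p'$. Thus whenever $b_i(E_i)>p'$, arm $i$ is played in some slot $s\in W(t)$. Its credit is then $\mu_ig(o_i(s)+E_i)\ge\mu_ig(E_i)$.

\textbf{Combining the bounds.} If $p'\ge(1-1/e)\mu_i$, the price suffices. Otherwise write $p'=\mu_i(1-e^{-\theta})$ with $\theta\in[0,1)$. The variable $U=e^{-E_i}$ is uniform on $[0,1]$. We have $g(E_i)=e^{-U}$, and $b_i(E_i)>p'$ exactly when $U>\theta$. Averaging over $E_i$, the expectation of $Z_{i,t}$ is at least
\[
\mu_i(1-e^{-\theta})+\mu_i\int_\theta^1e^{-u}\,du=(1-1/e)\mu_i .\qedhere
\]
\end{proof}

Theorem~\ref{thm:equal} follows from Lemma~\ref{lem:window} and Lemma~\ref{lem:account}, applied to an optimal schedule. \qed

\section{Proof of the Guarantee for Arbitrary Delays, Theorem~\ref{thm:general}}\label{app:general}

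We first analyse one copy of the rounding rule with fixed vectors $a_t$. We write $\E_s$ for expectation given the plays before slot $s$.

\begin{lemma}\label{lem:pairs}
For all $t$ and $i\ne k$, we have $\E[M_{i,t}M_{k,t}]\le1$.
\end{lemma}

\begin{proof}
Let $Y_{i,s}=\one\{I_s\ne i\}/(1-\pi_{i,s})$, with $Y_{i,s}=0$ if $\pi_{i,s}=1$. Then $M_{i,t}=\prod_{s=\ell_i(t)}^{t-1}Y_{i,s}$ and $\E_s[Y_{i,s}]\le1$. At most one arm is played in a slot. So if $\pi_{i,s},\pi_{k,s}<1$, then
\[
\E_s[Y_{i,s}Y_{k,s}]=\frac{1-\pi_{i,s}-\pi_{k,s}}{(1-\pi_{i,s})(1-\pi_{k,s})}\le1 ,
\]
and otherwise the product is $0$. Each slot contributes to $M_{i,t}M_{k,t}$ one of the factors $1$, $Y_{i,s}$, $Y_{k,s}$ or $Y_{i,s}Y_{k,s}$, and which one is not random. Taking conditional expectations from the last slot to the first proves the lemma.
\end{proof}

\begin{lemma}\label{lem:credit}
For all $i$ and $t$, we have $\displaystyle\E\sum_{s\in W_i(t)}c_{i,s}\ge\mu_i\Big(v(1)-\E\big[M_{i,t}\,v(u'_{i,t})\big]\Big)$.
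\end{lemma}

\begin{proof}
Let $t_0=\ell_i(t)$. For $t_0\le s\le t+1$ put $q_s=\prod_{s'=t_0}^{s-1}(1-\pi_{i,s'})$. Let $\Phi_s=v(q_s)/q_s$ if arm $i$ has not been played in slots $t_0,\dots,s-1$, and let $\Phi_s=0$ otherwise. Then $\Phi_{t_0}=v(1)$. For $q\in(0,1]$ and $\pi\in[0,1]$ define
\[
\psi(q,\pi)=\frac{v(q)-v(q(1-\pi))}q=\int_{1-\pi}^1v'(qz)\,dz .
\]
Since $v$ is concave, $\psi$ is nonincreasing in $q$.

Fix $s\in W_i(t)$. We claim that $\E_s[c_{i,s}]\ge\mu_i\,\E_s[\Phi_s-\Phi_{s+1}]$. Both sides vanish if $\pi_{i,s}=0$. Otherwise $i$ is unblocked at $s$, so it has not been played since $t_0$. Then $\E_s[\Phi_{s+1}]=v(q_{s+1})/q_s$, which is also correct for $\pi_{i,s}=1$ because $v(0)=0$. Using~\eqref{eq:split}, we get
\[
\E_s[\Phi_s-\Phi_{s+1}]=\psi(q_s,\pi_{i,s}),\qquad\E_s[c_{i,s}]=\mu_i\,\psi(u_{i,s},\pi_{i,s}).
\]
We have $u_{i,s}\le q_s$, since $\ell_i(s)\le t_0$. This proves the claim.

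Summing over $s$ gives the lower bound $\mu_i(v(1)-\E[\Phi_{t+1}])$. Finally, $q_t=u_{i,t}$, $q_{t+1}=u'_{i,t}$, and $\Phi_t>0$ exactly when $i$ is unblocked at $t$. Hence $\E_t[\Phi_{t+1}]=M_{i,t}v(u'_{i,t})$.
\end{proof}

The next inequality is the reason for our choice of $v$, which solves $1-v'=(v/w)^2$.

\begin{lemma}\label{lem:tanh}
Let $a\in(0,1)$, $u\in(0,1]$ and $S>0$. Put $m=a/u$ and $u'=uS/(m+S)$. Then
\[
m\,v(u')-\frac1u\int_{u'}^u\big(1-v'(z)\big)\,dz\ \le\ \frac{w^2}4\cdot\frac{mS}{1-a}.
\]
\end{lemma}

\begin{proof}
Let $x=u'/w$ and $y=u/w$, so that $0<x<y$. We have
\[
\tanh y-\tanh x=\tanh(y-x)(1-\tanh x\tanh y)\le(y-x)(1-\tanh x\tanh y).
\]
So the average of $1-v'$ over $[u',u]$ is at least $\tanh x\tanh y$. Also $(u-u')/u=m/(m+S)=mx/(Sy)$. After dividing by $m$, it is enough to prove
\[
w\tanh x-\frac{x\tanh x\tanh y}{Sy}\le\frac{w^2S}{4(1-a)} .
\]
Multiply by $S/\tanh^2x$, and put $r=wS/(2\tanh x)$ and $f(z)=z\coth z$. The inequality becomes
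\begin{equation}\label{eq:goal}
2r-\frac{r^2}{1-a}\le\frac{f(x)}{f(y)} .
\end{equation}
Let $\kappa=y(y-x)/f(x)$. We show that $1/(1+\kappa)$ lies between the two sides of~\eqref{eq:goal}.

For the right side, $f\ge1$ gives $f'(z)=z-(f(z)-1)\coth z\le z$. Hence
\[
f(y)\le f(x)+y(y-x)=(1+\kappa)f(x).
\]

For the left side, $m=S(y-x)/x$ gives $a=mu=wSy(y-x)/x=2r\kappa$. Put $\rho=r/(1-a)>0$, so that $r=\rho/(1+2\kappa\rho)$. Then
\[
2r-\frac{r^2}{1-a}=r(2-\rho)=\frac{\rho(2-\rho)}{1+2\kappa\rho}\le\frac1{1+\kappa}.
\]
The last step adds the inequalities $\rho(2-\rho)\le1$ and $\kappa\rho(2-\rho)\le2\kappa\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Fix $t$ and $i\in N_t$, and drop the index $t$ from $a$, $u$, $u'$, $\pi$ and $M$. Let $P_i=p_t\one\{I_t=i\}$ and $S=\sum_{k\ne i}a_kM_k$. Consider
\[
X=a_iM_i\,v(u_i')-\E_t[P_i]/\mu_i .
\]
If $i$ is blocked, then $X=0$. If $i$ is unblocked, then $\pi_i=(u_i-u_i')/u_i$, and~\eqref{eq:split} gives
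\[
\E_t[P_i]=\frac{\mu_i}{u_i}\int_{u_i'}^{u_i}\big(1-v'(z)\big)\,dz .
\]
When $S=0$, an unblocked $i$ has $u_i'=0$, so $X\le0$. This is always the case if $a_i=1$. When $S>0$, Lemma~\ref{lem:tanh} applies with $m=a_iM_i$. So if $a_i<1$, Lemma~\ref{lem:pairs} yields
\[
\E[X]\le\frac{w^2}4\cdot\frac{a_i}{1-a_i}\sum_{k\ne i}a_k\,\E[M_iM_k]\le\frac{w^2}4\,a_i .
\]
The final bound holds for $a_i=1$ as well. By Lemma~\ref{lem:credit},
\[
a_i\,\E\sum_{s\in W_i(t)}c_{i,s}+\E[P_i]\ \ge\ \mu_i\big(a_iv(1)-\E[X]\big)\ \ge\ \Gamma a_i\mu_i .
\]
Sum over $i\in N_t$, using $\sum_iP_i=p_t$ and $\sum_ia_i=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We use the regret bound for exponential weights~\cite[Theorem 2.2]{cbl}. Let $f^1,\dots,f^n$ be arbitrary vectors with at most $K$ coordinates, whose entries lie in one interval of length $\Lambda$. Let $a^r_i\propto\exp(-\eta\sum_{r'<r}f_i^{r'})$ be probability vectors, where $\eta=\sqrt{8\ln K/n}/\Lambda$. Then for every coordinate $i$,
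\begin{equation}\label{eq:hedge}
\sum_{r=1}^n\langle a^r,f^r\rangle\le\sum_{r=1}^nf_i^r+\Lambda\sqrt{(n/2)\ln K}.
\end{equation}

Fix a slot $t$ with $N_t\ne\emptyset$, and put $f_i^r=Z^r_{i,t}-\Gamma\mu_i$ for $i\in N_t$. A copy plays $i$ at most once in $W_i(t)$, so $f_i^r\in[-\mu_t^*,2\mu_t^*]$. Hence~\eqref{eq:hedge} holds on every sample path, with $\Lambda=3\mu_t^*$ and $a^r=a_t^r$.

By induction on $r$, the entire run of copy $r$ is a function of the coins of copies $1,\dots,r$. The entire sequence $(a_s^r)_{s\le T}$ is a function of the coins of copies $1,\dots,r-1$. Conditioning on the latter coins and applying Proposition~\ref{prop:round} gives $\E\langle a_t^r,f^r\rangle\ge0$. Taking expectations in~\eqref{eq:hedge}, we obtain
\[
\frac1n\sum_{r=1}^n\E[Z_{i,t}^r]\ge\Gamma\mu_i-3\mu_t^*\sqrt{\frac{\ln K}{2n}}\qquad\text{for every }i\in N_t .
\]
The index $r^*$ is independent of all copies, so $\E[\ALG]$ is the average of their expected rewards. Applying Lemma~\ref{lem:account} to each copy, with an optimal schedule, proves the first statement.

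A single play is a schedule, so $\mu_t^*\le\OPT$ for every $t$. For the stated $n$, the error term is therefore at most $0.002\,\OPT$, and $\Gamma>0.522$. The algorithm simulates polynomially many copies, each in polynomial time.
\end{proof}

\section{Proof of the Regret Upper Bounds, Theorem~\ref{thm:regret}}\label{app:regret}

Let $\bar\mu_i(t)$ be the weight of arm $i$ in use in slot $t$, which is always positive. Let $\overline{\ALG}=\sum_t\bar\mu_{I_t}(t)$, and fix an optimal schedule $O$.

\textbf{Confidence bounds.} Let $G$ be the event that, for every arm $i$ and every $k\le T$, the mean of the first $k$ rewards of arm $i$ is within $\sqrt{2\ln T/k}$ of $\mu_i$. By Hoeffding's inequality and a union bound, $\mathbb P(G^c)\le2K/T^3$. On $G$ we have $\bar\mu_i(t)\ge\mu_i$. So for all $i$ and $t$,
\begin{equation}\label{eq:optimism}
\E[\bar\mu_i(t)]\ge\mu_i-2K/T^3 .
\end{equation}
Suppose the weight used for the $k$-th play of each arm is based on at least $k-B$ rewards. Let $T_i$ be the total number of plays of arm $i$. On $G$,
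\[
\overline{\ALG}-\ALG\le\sum_{i=1}^K\Big(B+\sum_{k=1}^{T_i}2\sqrt{2\ln T/k}\Big)\le KB+4\sqrt{2KT\ln T},
\]
by Cauchy--Schwarz and $\sum_iT_i\le T$. Outside $G$ the difference is at most $T$. Hence
\begin{equation}\label{eq:width}
\E[\overline{\ALG}-\ALG]\le KB+6\sqrt{KT\ln T}+2K/T^2 .
\end{equation}

\textbf{Equal delays.} Add the observed rewards to the history $\mathcal H_t$, and split $\bar\mu_{I_t}(t)$ into credit and price as before. The weights in slot $t$ are determined by $\mathcal H_t$, and the rewards are independent of the hidden parts. So Lemma~\ref{lem:memoryless} still holds.

A weight changes only when its arm is played. Every arm that bids in rule $(*)$ therefore has the weight $\bar\mu_j(\ell(t))$, which is fixed by $\mathcal H_{\ell(t)}$. The proof of Lemma~\ref{lem:window} now gives
\[
\E[Z_{i,t}\mid\mathcal H_{\ell(t)}]\ge(1-1/e)\,\bar\mu_i(\ell(t)).
\]
By Lemma~\ref{lem:account} and~\eqref{eq:optimism}, $\E[\overline{\ALG}]\ge(1-1/e)\OPT-2K/T^2$. Apply~\eqref{eq:width} with $B=1$, and use $4K/T^2\le K$.

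\textbf{Arbitrary delays.} Let $B=\lceil\sqrt T\rceil$, so that there are at most $B$ batches. Condition on everything before a batch. The weights in the batch are then fixed, and the restriction of $O$ to the batch is a schedule. Apply Theorem~\ref{thm:general} to each batch, sum, and use~\eqref{eq:optimism}. The expected total weight of the proposed plays is at least
\[
\Gamma\cdot\OPT-3\sqrt{T/2}-2K/T^2 .
\]
A proposed play of arm $i$ can be skipped only in the first $D_i-1$ slots of its batch, and at most one play of $i$ is proposed there. So the skipped plays have total weight at most $KB$. The $k$-th play of an arm uses a weight based on at least $k-B$ rewards. By~\eqref{eq:width} and $B\le2\sqrt T$,
\[
R_T^\Gamma\le6\sqrt{KT\ln T}+2KB+3\sqrt T+K\le6\sqrt{KT\ln T}+8K\sqrt T .
\]
This completes the proof. \qed

\end{document}
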